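\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\newtheorem{proposition}[theorem]{\sffamily Proposition}
\newtheorem{remark}[theorem]{\sffamily Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VA}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}_\beta}
\newcommand{\VG}{\mathbf{G}}
\newcommand{\VP}{\mathbf{P}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Ve}{\mathbf{e}}
\newcommand{\Vp}{\mathbf{p}}
\newcommand{\Vu}{\mathbf{u}}
\newcommand{\Vv}{\mathbf{v}}
\newcommand{\Vw}{\mathbf{w}}
\newcommand{\Vx}{\mathbf{x}}
\newcommand{\Vy}{\mathbf{y}}
\newcommand{\Vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\Ntwo}[1]{\|#1\|_2}
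\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the linear rates for non-convex\\ multi-penalty regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kereta, Maly and Naumova gave explicit linear rates for two thresholding algorithms
that solve the $\ell_q$--$\ell_2$ multi-penalty problem, one based on an augmented
matrix and one on infimal convolution. We derive both rates from a single scalar
estimate, using only calculus and linear algebra. For $0<q<1$ we obtain both theorems
under their original hypotheses, with smaller constants. At $q=1$ the original
statements are false in degenerate cases. We give a two-dimensional counterexample
and prove corrected statements by the same argument.
\end{abstract}

\section{Introduction}

Suppose that a sparse signal $\Vu^\dagger\in\R^n$ is perturbed before it is measured by
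a matrix $\VA\in\R^{m\times n}$, and perturbed again afterwards. The data are then
\[
   \Vy=\VA(\Vu^\dagger+\Vv)+\boldsymbol{\xi}.
\]
The matrix can magnify the first perturbation $\Vv$ considerably, which is called noise
folding \cite{ACE11}. Multi-penalty regularization \cite{NP14,GN16} therefore treats
$\Vv$ as a second unknown and solves
\begin{equation}\label{eq:mp}
   \min_{\Vu,\Vv\in\R^n}\ \frac12\Ntwo{\VA(\Vu+\Vv)-\Vy}^2
   +\frac{\alpha}{q}\|\Vu\|_q^q+\frac{\beta}{2}\Ntwo{\Vv}^2,
   \qquad \alpha,\beta>0,\quad 0<q\le1.
\end{equation}
Kereta, Maly and Naumova \cite{KMN21} reduce \eqref{eq:mp} to a problem in $\Vu$ alone,
and to a problem in $\Vw=\Vu+\Vv$ alone. Their main results, Theorems~2.7 and~2.11,
bound the eventual rate of proximal gradient descent on these two
problems.\footnote{Numbers refer to the arXiv version of \cite{KMN21}.}

\subsection{Contribution}

We give one short proof of both theorems. In either algorithm a gradient step produces
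a point $\Vz$, and the next iterate lies on the segment from $\Vz$ to a thresholded
version $\Vu$ of $\Vz$. It thus suffices to control the residual $\Vz-\Vu$ in terms of
$\Vz$, one coordinate at a time. Lemma~\ref{lem:key} does this.

The proofs in \cite{KMN21} treat the algorithms in turn. Each invokes the descent theory
of \cite{BLR15} to show that successive differences tend to zero, deduces that supports
and signs stabilize, cites a further result to identify the limit as a fixed point, and
then estimates the difference of two optimality systems. Our proof needs no descent
estimate, no formula for the non-convex thresholding function and no cited result. It
also replaces a factor $(1-\mu c)^{-1}$ in both rates by $1+\mu c$, shows that $1-\mu c$
is always positive, and removes the step-size restriction from the second theorem.

The theorems of \cite{KMN21} are also stated for $q=1$, where their proofs rely on a jump
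of the thresholding function that is no longer present. Proposition~\ref{prop:one} shows
that both statements can fail there. They hold unchanged under strict complementarity,
and in general once the support of the limit is suitably enlarged.

\subsection{Related Work}

The closest work, apart from \cite{KMN21}, is that of Bredies, Lorenz and Reiterer
\cite{BLR15} on support stability, and of Zeng, Lin and Xu \cite{ZLX14} on eventual linear
convergence for discontinuous thresholding functions. From these papers we keep two ideas:
non-zero thresholded values stay away from zero, and the rate is governed by the second
derivative of the penalty at the smallest non-zero entry. The curvature bound in
\eqref{eq:scalar} is a known form of the first idea, see
\cite[Proposition~2.3]{ZXWP23}. Coordinatewise contraction estimates for discontinuous
thresholding maps also occur in \cite{FW09}. The relation \eqref{eq:relax} is the formula
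for the proximal map of a Moreau envelope, see \cite[Theorem~6.63]{Beck17} and
\cite[Lemma~2.10]{KMN21}. We prove both \eqref{eq:scalar} and \eqref{eq:relax} below.

More general approaches to local rates use the Kurdyka--\L{}ojasiewicz inequality, as in
the recent paper \cite{BLY26}, or partial smoothness \cite{LFP16}. For $q=1$, the roles of
strict complementarity and of an enlarged support are well known, see \cite{HYZ08,TBZ15}.

\subsection{Notation}

We write $\|\VA\|$ for the spectral norm and $\preceq$ for the semidefinite order. For an
index set $I$, the matrix $\VP_I$ restricts a vector to its entries in $I$, and
$\VA_I=\VA\VP_I^\top$. We set
\[
   \phi(u)=\frac{\alpha}{q}|u|^q,\qquad f(\Vu)=\sum_{i=1}^n\phi(u_i),\qquad
   \prox_{t,h}(\Vz)=\argmin_{\Vx\in\R^n}\ \frac1{2t}\Ntwo{\Vx-\Vz}^2+h(\Vx).
\]
The last expression is a set, and our results hold for every choice of its elements.
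As in \cite{KMN21}, $\VA$ has the restricted isometry property (RIP) of order $s$ with
constant $\delta_s\in(0,1)$ if
$(1-\delta_s)\Ntwo{\Vu}\le\Ntwo{\VA\Vu}\le(1+\delta_s)\Ntwo{\Vu}$ whenever
$|\supp(\Vu)|\le s$.

\section{Main Results}

Throughout, $\alpha,\beta>0$ and $0<q\le1$. Given $\Vu^\star\in\R^n$, put
\[
   I=\supp(\Vu^\star),\qquad \dmin=\min_{i\in I}|u_i^\star|,\qquad
   c=\alpha(1-q)\Big(\frac{\dmin}{2}\Big)^{q-2},
\]
with $c=0$ if $I$ is empty. For $q=1$, and only then, we impose on the sequence $\Vu^k$
under consideration the condition
\begin{equation}\label{eq:S}
   \supp(\Vu^k)\subset I\quad\text{for all large }k. \tag{S}
\end{equation}
It is discussed in Section~\ref{sec:one}. Both rates come from the following lemma, which
is proved in Section~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $0<\mu\le t$, and let $\Vz^k\to\Vz^\star$ and $\Vu^k\to\Vu^\star$ with
$\Vu^k\in\prox_{t,f}(\Vz^k)$. If $q=1$, assume \eqref{eq:S}. Set
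\[
   \Vx^k=\Vz^k-\frac{\mu}{t}(\Vz^k-\Vu^k),\qquad \Vx^\star=\lim_{k\to\infty}\Vx^k.
\]
Then $\mu c<1$, and for all large $k$
\begin{align*}
   |x_i^k-x_i^\star|&\le(1+\mu c)\,|z_i^k-z_i^\star| &&\text{if } i\in I,\\
   |x_i^k-x_i^\star|&=(1-\mu/t)\,|z_i^k-z_i^\star| &&\text{if } i\notin I.
\end{align*}
\end{lemma}

\subsection{Augmented Formulation}

Eliminating $\Vv$ from \eqref{eq:mp} leaves the functional
$\frac12\Ntwo{\Bb\Vu-\Vy_\beta}^2+f(\Vu)$, see \cite{GN16,KMN21}, where
\[
   \Bb=\Big(\Id_m+\frac{\VA\VA^\top}{\beta}\Big)^{-1/2}\VA,\qquad
   \Vy_\beta=\Big(\Id_m+\frac{\VA\VA^\top}{\beta}\Big)^{-1/2}\Vy.
\]
The first algorithm is
\begin{equation}\label{eq:aug}
   \Vu^{k+1}\in\prox_{\mu,f}(\Vz^{k+1}),\qquad
   \Vz^{k+1}=\Vu^k-\mu\Bb^\top(\Bb\Vu^k-\Vy_\beta).
\end{equation}
It corresponds to $t=\mu$ in Lemma~\ref{lem:key}; see Section~\ref{app:aug}.

\begin{theorem}\label{thm:aug}
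Let $\VA$ have the RIP of order $s$ with constant $\delta_s$, and let
$0<\mu<\|\VA\|^{-2}+\beta^{-1}$. Suppose that the iterates \eqref{eq:aug} converge to
$\Vu^\star$ and that $|I|\le s$. If $q=1$, assume \eqref{eq:S}. Then $\mu c<1$, and for
all large $k$
\[
   \Ntwo{\Vu^{k+1}-\Vu^\star}\le(1+\mu c)\,\rho\,\Ntwo{\Vu^k-\Vu^\star},
   \qquad
   \rho=1-\mu\Big(1+\frac{\|\VA\|^2}{\beta}\Big)^{-1}(1-\delta_s)^2.
\]
\end{theorem}

\subsection{Infimal Convolution Formulation}

In the variable $\Vw=\Vu+\Vv$, problem \eqref{eq:mp} asks to minimize
$\frac12\Ntwo{\VA\Vw-\Vy}^2+g(\Vw)$, where
\[
   g(\Vw)=\min_{\Vu\in\R^n}\ f(\Vu)+\frac{\beta}{2}\Ntwo{\Vw-\Vu}^2.
\]
This minimum is attained exactly on $\prox_{1/\beta,f}(\Vw)$. The second algorithm is
\begin{equation}\label{eq:ic}
   \Vw^{k+1}\in\prox_{\mu,g}(\Vz^{k+1}),\qquad
   \Vz^{k+1}=\Vw^k-\mu\VA^\top(\VA\Vw^k-\Vy),
\end{equation}
with sparse components $\Vu^k\in\prox_{1/\beta,f}(\Vw^k)$. It corresponds to
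$t=\mu+1/\beta$ in Lemma~\ref{lem:key}; see Section~\ref{app:ic}.

\begin{theorem}\label{thm:ic}
Let $\mu>0$. Suppose that the iterates \eqref{eq:ic} converge to $\Vw^\star$, and let
$\Vu^\star\in\prox_{1/\beta,f}(\Vw^\star)$. If $q=1$, assume \eqref{eq:S}. Then $\mu c<1$,
and for all large $k$
\[
   \Ntwo{\Vw^{k+1}-\Vw^\star}\le
   \bigg((1+\mu c)^2\,\|\VP_I-\mu\VA_I^\top\VA\|^2
   +\frac{\|\VP_{I^c}-\mu\VA_{I^c}^\top\VA\|^2}{(1+\mu\beta)^2}\bigg)^{1/2}
   \Ntwo{\Vw^k-\Vw^\star}.
\]
\end{theorem}

\begin{remark}
Since $0\le\mu c<1$, we have
\[
   1+\mu c\le\frac1{1-\mu c}=\frac{1}{1-\mu\alpha(1-q)(\dmin/2)^{q-2}}.
\]
Inserting this in Theorems~\ref{thm:aug} and~\ref{thm:ic} gives exactly the estimates of
\cite[Theorems~2.7 and~2.11]{KMN21}. As in those theorems, convergence of the iterates is
a hypothesis, and the estimate is a contraction when its constant is less than one.
\end{remark}

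\subsection{The Convex Endpoint}\label{sec:one}

For $q=1$, an entry of $\Vu^k$ can tend to zero without ever reaching it. Let $J$ be the
set of indices $i$ with $u_i^k\ne0$ for infinitely many $k$. Let $\Vp$ be the gradient of
the data term at the limit, that is, $\Vp=\Bb^\top(\Bb\Vu^\star-\Vy_\beta)$ for
\eqref{eq:aug} and $\Vp=\VA^\top(\VA\Vw^\star-\Vy)$ for \eqref{eq:ic}. The next result is
proved in Section~\ref{app:one}.

\begin{proposition}\label{prop:one}
Let $q=1$, and omit \eqref{eq:S} from Theorems~\ref{thm:aug} and~\ref{thm:ic}.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Both theorems hold with $c=0$ and with $J$ in place of $I$, including in the
hypothesis $|I|\le s$.
\item We have $I\subset J\subset\{i:|p_i|=\alpha\}$. In particular, \eqref{eq:S} follows
from strict complementarity, meaning that $|p_i|<\alpha$ for all $i\notin I$.
\item With $I$ unchanged, both estimates can fail for every $k$, even if
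$\mu<\|\VA\|^{-2}$. Thus \cite[Theorems~2.7 and~2.11]{KMN21} do not hold as stated for
$q=1$.
\end{enumerate}
\end{proposition}

\section{Discussion}

Two choices keep the proof short. First, we use the assumed convergence from the start.
A sequence that tends to zero, and whose non-zero values are bounded away from zero,
eventually vanishes. This observation replaces the descent theory.

Second, we compare all errors with the error in $\Vz$. In \cite[Section~A.5]{KMN21} the
estimate on $I$ for \eqref{eq:ic} is obtained by reference to the augmented case. However,
the mean value theorem then produces the error in $\Vu$, while the claim concerns the error
in $\Vw$, so a further comparison is needed. Lemma~\ref{lem:key} avoids that step.

The authors of \cite{KMN21} ask whether their step-size condition for \eqref{eq:ic} can be
relaxed. By Theorem~\ref{thm:ic} it plays no role in the local estimate. We make no claim
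about convergence of the iterates for larger steps.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

The proximal problem separates over coordinates. Suppose that $u\ne0$ minimizes
$\frac1{2t}(\,\cdot-z)^2+\phi$. The derivative vanishes at $u$, so $z=u+t\phi'(u)$.
Comparing with the value at $0$, and using $u\phi'(u)=q\phi(u)$, gives
$t\phi(u)\le uz-u^2/2=u^2/2+tq\phi(u)$. Hence
\begin{equation}\label{eq:scalar}
   z-u=t\phi'(u),\qquad t|\phi''(u)|=t\alpha(1-q)|u|^{q-2}\le\frac q2.
\end{equation}

Let $i\notin I$, so that $u_i^k\to0$. Then $u_i^k=0$ for large $k$, by the inequality in
\eqref{eq:scalar} if $q<1$ and by \eqref{eq:S} if $q=1$. Thus $x_i^k=(1-\mu/t)z_i^k$, and
the same holds in the limit.

Let $i\in I$. Then \eqref{eq:scalar} holds for $(u_i^k,z_i^k)$ when $k$ is large, and by
continuity for $(u_i^\star,z_i^\star)$. Moreover,
\[
   \mu c\le tc<1\qquad\text{and}\qquad |\phi''|\le c/2\ \text{ near }u_i^\star.
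\]
For $q=1$ both claims are trivial. For $q<1$, applying \eqref{eq:scalar} to an entry of
modulus $\dmin$ gives $tc\le q2^{1-q}\le q(2-q)<1$, and we have
$|\phi''(u_i^\star)|\le2^{q-2}c<c/2$.

Now put $r=\phi'(u_i^k)-\phi'(u_i^\star)$ and $\zeta=z_i^k-z_i^\star$, with $k$ large. By
\eqref{eq:scalar} we have $u_i^k-u_i^\star=\zeta-tr$ and $x_i^k-x_i^\star=\zeta-\mu r$. The
mean value theorem yields
\[
   2|r|\le c\,|\zeta-tr|\le c|\zeta|+|r|.
\]
So $|r|\le c|\zeta|$, and $|x_i^k-x_i^\star|\le(1+\mu c)|\zeta|$. \qed

\subsection{Proof of Theorem \ref{thm:aug}}\label{app:aug}

The points $\Vz^k$ converge to some $\Vz^\star$, and
$\Vz^{k+1}-\Vz^\star=\VG(\Vu^k-\Vu^\star)$ with $\VG=\Id_n-\mu\Bb^\top\Bb$. Apply
Lemma~\ref{lem:key} with $t=\mu$, so that $\Vx^k=\Vu^k$. It gives $\mu c<1$ and shows that
$\Vu^k-\Vu^\star$ vanishes off $I$ for large $k$. This settles the case $I=\emptyset$.
Otherwise the lemma gives, for large $k$,
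\[
   \Ntwo{\Vu^{k+1}-\Vu^\star}\le(1+\mu c)\,\|\VP_I\VG\VP_I^\top\|\,\Ntwo{\Vu^k-\Vu^\star}.
\]
The eigenvalues of $\Bb^\top\Bb=\VA^\top(\Id_m+\VA\VA^\top/\beta)^{-1}\VA$ are
$\lambda/(1+\lambda/\beta)$, where $\lambda$ runs over those of $\VA^\top\VA$. They are
therefore at most $(\|\VA\|^{-2}+\beta^{-1})^{-1}<1/\mu$. Together with
$\VA\VA^\top\preceq\|\VA\|^2\Id_m$, this shows that
\[
   0\preceq\VG\preceq\Id_n-\mu\Big(1+\frac{\|\VA\|^2}{\beta}\Big)^{-1}\VA^\top\VA.
\]
Testing on vectors supported in $I$ and using the RIP gives
$\|\VP_I\VG\VP_I^\top\|\le\rho$. \qed

\subsection{Proof of Theorem \ref{thm:ic}}\label{app:ic}

Put $t=\mu+1/\beta$ and complete the square in $\Vw$:
\begin{align*}
   H_{\Vz}(\Vw,\Vu)&:=\frac1{2\mu}\Ntwo{\Vw-\Vz}^2+\frac\beta2\Ntwo{\Vw-\Vu}^2+f(\Vu)\\
   &\phantom{:}=\frac{\beta t}{2\mu}\Big\|\Vw-\Vz+\frac\mu t(\Vz-\Vu)\Big\|_2^2
      +\frac1{2t}\Ntwo{\Vu-\Vz}^2+f(\Vu).
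\end{align*}
By the first line, $(\Vw^k,\Vu^k)$ minimizes $H_{\Vz^k}$ for $k\ge1$. By the second, every
minimizer of $H_{\Vz}$ satisfies
\begin{equation}\label{eq:relax}
   \Vu\in\prox_{t,f}(\Vz),\qquad \Vw=\Vz-\frac\mu t(\Vz-\Vu).
\end{equation}
Since $\Vw^k$ converges, so does $\Vz^k$, and by \eqref{eq:relax} so does $\Vu^k$. Call the
latter two limits $\Vz^\star$ and $\bar\Vu$. As $H$ is continuous in all three variables,
$(\Vw^\star,\bar\Vu)$ minimizes $H_{\Vz^\star}$. So does $(\Vw^\star,\Vu^\star)$, because
$\Vu^\star$ minimizes $H_{\Vz^\star}(\Vw^\star,\cdot)$. The equation in \eqref{eq:relax}
determines $\Vu$ from $\Vw$ and $\Vz$, hence $\bar\Vu=\Vu^\star$.

Lemma~\ref{lem:key} now applies with $\Vx^k=\Vw^k$ and $1-\mu/t=(1+\mu\beta)^{-1}$. It gives
$\mu c<1$ and, for large $k$,
\[
   \Ntwo{\Vw^{k+1}-\Vw^\star}^2\le(1+\mu c)^2\,\Ntwo{\VP_I(\Vz^{k+1}-\Vz^\star)}^2
   +\frac{\Ntwo{\VP_{I^c}(\Vz^{k+1}-\Vz^\star)}^2}{(1+\mu\beta)^2}.
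\]
Inserting $\Vz^{k+1}-\Vz^\star=(\Id_n-\mu\VA^\top\VA)(\Vw^k-\Vw^\star)$ proves the claim.
\qed

\subsection{Proof of Proposition \ref{prop:one}}\label{app:one}

The two preceding proofs use \eqref{eq:S} only through Lemma~\ref{lem:key}, whose notation
we keep. In particular, $\Vu^k\to\Vu^\star$ for both algorithms.

\emph{(i)} It suffices to verify the lemma with $J$ in place of $I$ and $c=0$. For
$i\notin J$ we have $u_i^k=0$ eventually, and we conclude as before. For $i\in J$, the entry
$x_i^k$ is a fixed convex combination of $z_i^k$ and its soft thresholding
$\operatorname{sgn}(z_i^k)\max\{|z_i^k|-t\alpha,0\}$. This is a $1$-Lipschitz function of
$z_i^k$, so $|x_i^k-x_i^\star|\le|z_i^k-z_i^\star|$.

\emph{(ii)} Convergence gives $I\subset J$. For both algorithms
$\Vz^\star=\Vx^\star-\mu\Vp$, and so $\Vz^\star-\Vu^\star=-t\Vp$. If $i\in J$, then
$|z_i^k-u_i^k|=t\alpha$ infinitely often by \eqref{eq:scalar}. Hence $|p_i|=\alpha$.

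\emph{(iii)} Take $\alpha=\beta=1$, $\mu=1/2$, and $\VA\in\R^{2\times2}$ with
\[
   \VA^\top\VA=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\quad\text{and set}\quad
   \one=\begin{pmatrix}1\\1\end{pmatrix},\quad
   \Ve=\begin{pmatrix}-1\\1\end{pmatrix},\quad
   \Vu^\star=\begin{pmatrix}1\\0\end{pmatrix},\quad
   \Vw^\star=\Vu^\star+\one.
\]
Then $\mu<\|\VA\|^{-2}=2/3$, $\prox_{1,f}(\Vw^\star)=\{\Vu^\star\}$ and $I=\{1\}$. The
columns of $\VA$ are unit vectors, so the RIP of order $1$ holds with $\delta_1=1/20$. As
$\VA$ is invertible, we can choose $\Vy$ with $\VA^\top(\VA\Vw^\star-\Vy)=-\one$. From
$\VA^\top\VA\Ve=\Ve/2$ and
$\Bb^\top(\Bb\Vu-\Vy_\beta)=(\Id_2+\VA^\top\VA)^{-1}\VA^\top(\VA\Vu-\Vy)$ we get
\[
   \Bb^\top\big(\Bb(\Vu^\star+\tau\Ve)-\Vy_\beta\big)=-\one+\frac\tau3\Ve,\qquad
   \VA^\top\big(\VA(\Vw^\star+\tau\Ve)-\Vy\big)=-\one+\frac\tau2\Ve.
\]
Both $f$ and $g$ are convex. We have $\nabla f=\one$ where both entries are positive, and
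$g(\Vw)=w_1+w_2-1$ where both entries exceed $1$. Thus $\prox_{\mu,f}$ and $\prox_{\mu,g}$
subtract $\one/2$ whenever the result lies in the respective region. It follows that
\[
   \Vu^k=\Vu^\star+(5/6)^k\,\Ve\qquad\text{and}\qquad\Vw^k=\Vw^\star+(3/4)^k\,\Ve
\]
satisfy \eqref{eq:aug} and \eqref{eq:ic}, respectively. Since $c=0$, the constants in
Theorems~\ref{thm:aug} and~\ref{thm:ic} agree with those of \cite{KMN21}. They equal
\[
   1-\frac15\Big(\frac{19}{20}\Big)^2=0.8195<\frac56
   \qquad\text{and}\qquad
   \Big(\frac5{16}+\frac49\cdot\frac5{16}\Big)^{1/2}=\frac{\sqrt{65}}{12}<\frac34,
\]
so both estimates fail at every step. \qed

\end{document}
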